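# Single-Timescale Similarity Matching: Sharp Thresholds for Global Convergence and Rank Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the similarity matching network, in which neural outputs, Hebbian feedforward weights and anti-Hebbian lateral weights evolve together to extract an $r$-dimensional principal subspace. Existing global guarantees let the outputs equilibrate infinitely faster than the weights. Inspired by a single-timescale analysis of personalized TD learning, we treat the outputs as local heads that move together with the shared weights.

Let $\tau_Y,\tau_W,\tau_M$ be the three time constants and $\lambda_1\ge\lambda_2\ge\cdots$ the covariance eigenvalues. We prove convergence to a global optimum from almost every initialization whenever $\tau_M<\tau_W+\tau_Y/\lambda_1$. No larger bound that depends on the data only through $\lambda_1$ is valid.

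For instantaneous feedforward weights, we find the exact threshold for every simple spectrum: the network converges almost globally if and only if $\tau_M(\lambda_1-\lambda_r)\le\tau_Y$. Past this threshold, an open set of solutions loses rank, even in a range where the optimum is locally stable. We show that the same failure occurs in the standard network with instantaneous outputs.

## 1 Introduction

Many unsupervised learning systems adapt several coupled quantities at once. In a Hebbian/anti-Hebbian circuit, feedforward synapses pull each neuron toward directions of large input variance, and lateral synapses keep different neurons from learning the same direction. Both are driven by neural outputs, which are themselves still relaxing.

One may expect slow outputs to be harmful, because the synapses then learn from incorrect activity. One may also expect them to help, because inhibition has more time to catch up. This leads to the following question.

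> *Question: At which relative speeds does the network learn the principal subspace, and does local stability give the right answer?*

The similarity matching network of Pehlevan et al. (2015) is the standard model for this question. With instantaneous outputs, Pehlevan et al. (2018) found the local stability threshold. In the same setting, Lipshutz and Lipshutz (2026) proved almost global convergence for equal synaptic time constants.

Centorrino et al. (2025) introduced the network with three time constants. They analyze it one level at a time, replacing each faster variable by its equilibrium, and their last step is conditional on two conjectures. Convergence of the coupled system at finite speed ratios was left open.

In this paper we settle that problem. Our contributions are as follows.

- **Three finite timescales.** If $\tau_M<\tau_W+\tau_Y/\lambda_1$, every solution converges, and almost every solution converges exponentially fast to a global optimum. The bound is sharp (Theorem 1). In particular, the outputs may be arbitrarily slow.
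- **An exact threshold.** For $\tau_W=0$, almost global convergence holds exactly when $\tau_M(\lambda_1-\lambda_r)\le\tau_Y$. Beyond this point the outputs can collapse, down to rank one (Theorem 2).
- **Local stability is insufficient.** The standard two-neuron network has an attracting rank-one limit cycle for part of the parameter range certified by the known local criterion (Theorem 3).

Our view of the outputs as local heads follows Wang, Yang and Su (2026), who study a shared subspace and local heads learned on a single timescale. They control all errors with one Lyapunov function. Since the principal angle has no contraction of its own, they bound the head error from below by the principal angle times a diversity constant.

Lemma 2, used for the exponential rate in Theorem 1, carries this lower bound over to similarity matching. The key difference is that our lateral weights ascend the objective that the heads descend, so the coupling can sustain oscillations. Our proofs do not invoke their results.

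## 2 Related Work

**Hebbian/anti-Hebbian networks.** These circuits go back at least to Földiák (1989). For other learning rules of this type, Leen (1991) used bifurcation theory to find limit cycles that coexist with the PCA equilibrium. Lipshutz and Lipshutz (2026) conjecture almost global convergence for $\tau_Y=0$ and $\tau_M\le\tau_W$. Our positive results concern $\tau_Y>0$ and extend past $\tau_M=\tau_W$. When both sets of weights are instantaneous, the network reduces to the subspace rule of Oja (1989), whose flow was analyzed globally by Yan et al. (1994).

**Lyapunov techniques.** Adding squared velocities to a minimax potential is due to Brayton and Moser (1964). Seung et al. (1998) applied this device to excitatory-inhibitory networks, and the function in Lemma 1 is of that type. Lemma 4 combines two other classical ideas: the relation between QR and the Toda flow (Symes, 1982), and logarithmic Lyapunov functions for competing species (Hsu, 1978).

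## 3 Problem Setup and Preliminaries

**Similarity Matching.** Let $X\in\mathbb R^{d\times n}$ hold $n$ inputs scaled by $n^{-1/2}$, and let $2\le r<\min\{d,n\}$. The outputs $Y\in\mathbb R^{r\times n}$ should minimize

$$\Phi(Y)=\tfrac14\|K-Y^\top Y\|^2,\qquad K=X^\top X .$$

Norms and inner products are Frobenius unless marked otherwise. The gradient is $\nabla\Phi(Y)=YY^\top Y-YK$.

**Principal Coordinates.** Multiplying $X$ and $Y$ on the right by the same orthogonal matrix changes nothing below. We therefore take $K=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$. The column $y_i$ of $Y$ is then the response to the $i$-th principal component. Write $Y=[Y_1\;Y_2]$ with $Y_1\in\mathbb R^{r\times r}$, and set

$$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r),\qquad K^*=\mathrm{diag}(\Lambda,0).$$

When $\lambda_r>\lambda_{r+1}$, the minimum $\Phi^*$ is attained exactly when $Y^\top Y=K^*$.

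## 4 Algorithm: The Single-Timescale Network

Each input has its own output vector, which plays the role of a local head. All inputs share the feedforward weights $W\in\mathbb R^{r\times d}$ and the symmetric lateral weights $M\in\mathbb R^{r\times r}$. The dynamics are

$$\tau_Y\dot Y=WX-MY,\qquad \tau_W\dot W=YX^\top-W,\qquad \tau_M\dot M=YY^\top-M. \tag{1}$$

Throughout, $\tau_M>0$ and $M(0)\succ0$. Hence $M(t)\succeq e^{-t/\tau_M}M(0)\succ0$. We consider three regimes.

**(A) All time constants positive.** This is the network of Centorrino et al. (2025). In their notation, $\tau_Y=n\varepsilon_1\varepsilon_2/4$, $\tau_M=\varepsilon_2/2$ and $\tau_W=1/4$.

**(B) Instantaneous feedforward weights, $\tau_W=0$.** Measuring time in units of $\tau_Y$ gives

$$\dot Y=YK-MY,\qquad \theta\dot M=YY^\top-M,\qquad \theta=\tau_M/\tau_Y. \tag{2}$$

This is gradient flow on $\Phi$ with the output covariance replaced by a running average. With $Y=FX$, it is also the mean flow of Oja's subspace rule for the filters $F$ under the same replacement. Running covariances also appear in self-supervised learning (Zhu et al., 2022).

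**(C) Instantaneous outputs, $\tau_Y=0$.** Here $Y=M^{-1}WX$. This is the standard network of Pehlevan et al. (2018), whose parameter $\tau$ equals $\tau_M/(2\tau_W)$.

In each regime, the equilibria satisfy $W=YX^\top$, $M=YY^\top$ and $\nabla\Phi(Y)=0$. An equilibrium is *optimal* if $Y^\top Y=K^*$. It is *unstable* if its Jacobian has an eigenvalue with positive real part. The network *converges almost globally* if Lebesgue-almost every initial state leads to a solution that converges to an optimal equilibrium.

## 5 Convergence Analysis

**Assumption 1 (Eigengap).** $\Delta:=\lambda_r-\lambda_{r+1}>0$.

This makes the principal subspace unique, and it is in force throughout.

**Assumption 2 (Simple spectrum).** $\lambda_1>\dots>\lambda_r$.

This is used only in Sections 5.2 and 5.3. We also define

$$\tau_{\rm loc}=\frac{\tau_Y(\lambda_1+\lambda_r)+\tau_W(\lambda_1^2+\lambda_r^2)}{(\lambda_1-\lambda_r)^2}\in(0,\infty]. \tag{3}$$

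In regime (C), the optimal equilibria are linearly stable up to rotations exactly when $\tau_M<\tau_{\rm loc}$ (Pehlevan et al., 2018, Theorem 1).

### 5.1 Main Convergence Results

Consider regime (A), and let $z=(Y,W,M)$ and $\sigma=\tau_M-\tau_W$. By Eq. (1), the velocities are polynomial functions of $z$. In particular, $\tau_Y\dot Y$ is the residual of the heads.

**Lemma 1 (Upper bound on the drift).** *Suppose $\tau_M<\tau_W+\tau_Y/\lambda_1$. Every solution is bounded. For each solution there are $\kappa,C>0$ such that*

$$\mathcal V=\Phi-\Phi^*+\frac{\tau_M\tau_Y}{2}\|\dot Y\|^2+\Big(\frac{|\sigma|}{2}+\kappa\Big)\tau_W\|\dot W\|^2+\kappa\tau_M\|\dot M\|^2$$

*satisfies $\dot{\mathcal V}\le-\kappa\|\dot z\|^2$, and $\|\nabla\Phi(Y)\|\le C\|\dot z\|$.*

The drift subtracts only residuals. The next lemma converts them into a subspace error.

**Lemma 2 (Lower bound on the residual).** *Suppose $\varsigma:=\sigma_{\min}(Y_1)>0$ and $\|Y\|_{\rm op}\le\rho$. Let $T=Y_1^{-1}Y_2$. Then*

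$$\|\nabla\Phi\|\ge\frac{\Delta\varsigma^2}{\rho}\|T\|,\qquad 2\sqrt{\Phi-\Phi^*}\le\frac{\|\nabla\Phi\|}{\varsigma}+3\rho^2\|T\|.$$

The singular values of $T$ are the tangents of the principal angles between the row spaces of $Y$ and $K^*$. The factor $\varsigma^2$ measures how well the heads cover the $r$ principal directions.

**Lemma 3 (Equilibrium analysis).** *In regimes (A) and (B), every non-optimal equilibrium is unstable. If $\tau_M>\tau_{\rm loc}$, every optimal equilibrium is unstable as well.*

**Theorem 1 (Convergence with three finite timescales).** *Let $\tau_Y,\tau_W,\tau_M>0$.*

*(a) If $\tau_M<\tau_W+\tau_Y/\lambda_1$, every solution converges to an equilibrium. For almost every initial state, the limit is optimal and the convergence is exponential.*

*(b) Fix $\lambda_1$ and suppose $\tau_M>\tau_W+\tau_Y/\lambda_1$. For all data with this top eigenvalue and sufficiently small $\lambda_r$, almost no solution converges.*

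### 5.2 The Exact Threshold

The bound in Theorem 1 is the best one that holds for all data with a given $\lambda_1$. For a particular data set it need not be tight. We now find the exact answer in regime (B).

When $Y_1$ is invertible, write $Y=QR$ with $Q$ orthogonal, $R_{ij}=0$ for $i>j$, and $R_{ii}>0$. Let $N=Q^\top MQ$ and

$$\mathcal U=\sum_{i<j}R_{ij}^2+\sum_{i\le r}\Big(R_{ii}^2-\lambda_i-\lambda_i\log\frac{R_{ii}^2}{\lambda_i}\Big)+\theta\|N-\Lambda\|^2 .$$

**Lemma 4 (Drift in the QR frame).** *Along Eq. (2), if $Y_1(0)$ is invertible, then so is $Y_1(t)$ for all $t\ge0$, and*

$$\dot{\mathcal U}=-2\sum_{i<j}(\lambda_i-\lambda_j)R_{ij}^2-2\sum_{i,j\le r}\big(1-\theta|\lambda_i-\lambda_j|\big)(N-\Lambda)_{ij}^2. \tag{4}$$

The logarithms form a barrier against loss of rank. The only positive contribution in Eq. (4) comes from the rotation of the frame. The next lemma shows why that contribution matters. Let $Y^{(j)}$ denote the $j$-th time derivative of $Y$.

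**Lemma 5 (Shifted spectrum).** *There are $n\times n$ matrices $C_{lj}$, polynomial in $(Y,M)$, such that along Eq. (2), for every $j\ge0$,*

$$\frac{d}{dt}Y^{(j)}=Y^{(j)}\Big(K-\frac j\theta I\Big)-MY^{(j)}+\sum_{l<j}Y^{(l)}C_{lj}. \tag{5}$$

Intuitively, the $j$-th derivative of $y_i$ behaves like the response to an extra input component of variance $\lambda_i-j/\theta$. These extra components compete with the real ones for the $r$ output dimensions.

**Theorem 2 (Exact threshold and rank collapse).** *In regime (B), the network converges almost globally if and only if $\theta(\lambda_1-\lambda_r)\le1$. More precisely:*

*(a) If $\theta(\lambda_1-\lambda_r)\le1$, every solution with $\det Y_1(0)\ne0$ converges exponentially fast to an optimal equilibrium.*

*(b) If $\theta(\lambda_1-\lambda_r)>1$, there is a nonempty open set of initial states from which $y_m\to0$ exponentially fast for all $m\ge r$.*

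*(c) Sort the numbers $\lambda_i-j/\theta$, for $1\le i\le n$ and integers $j\ge0$, in decreasing order with multiplicity. Suppose the $r$-th exceeds the $(r+1)$-st, and exactly $r'<r$ of the first $r$ have $j=0$. Then from a nonempty open set of initial states, $y_m\to0$ exponentially fast for all $m>r'$.*

*(d) If $\tau_M<\tau_{\rm loc}$, every solution that starts close enough to an optimal equilibrium converges to an optimal equilibrium.*

Part (c) applies with $r'=1$ whenever $\theta(\lambda_1-\lambda_2)>r-1$. By (b) and (d), success and collapse coexist throughout the nonempty window

$$\frac1{\lambda_1-\lambda_r}<\theta<\frac{\lambda_1+\lambda_r}{(\lambda_1-\lambda_r)^2}.$$

### 5.3 Collapse in the Standard Network

**Theorem 3 (An attracting limit cycle).** *Consider regime (C) with $r=2$. If*

$$\frac{\tau_M}{\tau_W}>\frac{\lambda_1+\lambda_2}{\lambda_1-\lambda_2},$$

*then there is an orbitally asymptotically stable periodic solution on which $Y$ has rank one.*

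The right-hand side equals $(\lambda_1^2-\lambda_2^2)/(\lambda_1-\lambda_2)^2$, which is strictly below $\tau_{\rm loc}/\tau_W$. Hence, for every such spectrum, the local criterion certifies some learning rates at which almost global convergence fails.

On the cycle, the response to the first component rotates at constant speed. The slow lateral weights remember its past directions and inhibit both neurons enough to suppress the second component.

## 6 Examples

The following are consequences of the theorems, not simulations.

**The three-timescale network.** In the notation of Centorrino et al. (2025), Theorem 1 applies for every $\varepsilon_1>0$ when $\varepsilon_2\le1/2$. It also applies for every $\varepsilon_2>0$ when $\varepsilon_1\ge2\lambda_1/n$.

**Two neurons.** Let $\lambda_1=2$ and $\lambda_2=1>\lambda_3$. In regime (B), the optimum is locally stable for $\theta<3$, but almost global convergence holds exactly for $\theta\le1$. In regime (C), the local criterion allows every $\tau<5/2$, but the rank-one cycle is attracting for every $\tau>3/2$.

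## 7 Conclusion and Discussions

Similarity matching does not require fast neural outputs. It requires lateral weights that keep up with the combined lag of the outputs and the feedforward weights. When they fall behind, a strong component can occupy several output dimensions by staying in motion, and a local analysis at the optimum can miss this.

Our results concern the continuous-time batch dynamics, and we prove no guarantee for the stochastic algorithm. The exact spectrum-dependent threshold for $\tau_W>0$ also remains open. For two neurons in regime (C), Theorem 3 gives an upper bound on it.

# Appendices

## A Preliminaries

We use two standard facts.

**Fact 1** (Absil et al., 2005, Theorem 2.2). *Let $f$ be real analytic and let $z(t)$ be a bounded $C^1$ curve. Suppose $\frac d{dt}f(z)\le-c\|\nabla f(z)\|\|\dot z\|$ for some $c>0$, and that $\frac d{dt}f(z)=0$ implies $\dot z=0$. Then $z(t)$ converges.*

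**Fact 2.** *For a smooth vector field on a Euclidean space, the initial states whose solutions converge to an unstable equilibrium form a null set.*

Fact 2 follows from the center-stable manifold theorem for the time-one map (Shub, 1987, Theorem III.7), as in Panageas and Piliouras (2017). Each unstable equilibrium has a neighborhood in which the points that never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover all unstable equilibria. Integer-time flow maps are local diffeomorphisms on their domains, so the preimages of these submanifolds are null.

## B Bounds on the Residuals

### B.1 Upper bound: Proof of Lemma 1

Substitute $W=YX^\top-\tau_W\dot W$ and $M=YY^\top-\tau_M\dot M$ into the first equation of (1). This gives

$$\nabla\Phi=-\tau_Y\dot Y-\tau_W\dot WX+\tau_M\dot MY. \tag{6}$$

Differentiating the same equation gives $\tau_Y\ddot Y=\dot WX-\dot MY-M\dot Y$. Multiply this by $\tau_M$ and add Eq. (6). The terms in $\dot M$ cancel, leaving

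$$\tau_M\tau_Y\ddot Y+(\tau_YI+\tau_MM)\dot Y+\nabla\Phi=\sigma\dot WX. \tag{7}$$

Let $u=\dot YX^\top$. Then $\tau_W\ddot W=u-\dot W$ and $\|u\|^2\le\lambda_1\|\dot Y\|^2$. Let $\mathcal V_0$ denote $\mathcal V$ with $\kappa=0$. Taking the inner product of Eq. (7) with $\dot Y$ and using $M\succeq0$, we get

$$\dot{\mathcal V}_0\le-\tau_Y\|\dot Y\|^2+(\sigma+|\sigma|)\langle\dot W,u\rangle-|\sigma|\|\dot W\|^2 .$$

If $\sigma\le0$, the last two terms have a nonpositive sum. If $\sigma>0$, their sum is $\sigma(\|u\|^2-\|u-\dot W\|^2)\le\sigma\lambda_1\|\dot Y\|^2$. In both cases,

$$\dot{\mathcal V}_0\le-\gamma\|\dot Y\|^2,\qquad \gamma:=\tau_Y-\lambda_1\max\{\sigma,0\}>0 .$$

Thus $\Phi(Y)$ is bounded, so $\rho:=\sup_t\|Y\|_{\rm op}<\infty$. The matrices $W$ and $M$ solve stable linear equations with bounded inputs. Hence the solution is bounded and exists for all time. Eq. (6) now gives $\|\nabla\Phi\|\le C\|\dot z\|$.

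Finally, the inequality $2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$ gives

$$\frac d{dt}\tau_W\|\dot W\|^2\le\lambda_1\|\dot Y\|^2-\|\dot W\|^2,\qquad \frac d{dt}\tau_M\|\dot M\|^2\le4\rho^2\|\dot Y\|^2-\|\dot M\|^2 .$$

Choosing $\kappa=\gamma/(1+\lambda_1+4\rho^2)$ yields $\dot{\mathcal V}\le-\kappa\|\dot z\|^2$. ∎

### B.2 Lower bound: Proof of Lemma 2

Write $K=\mathrm{diag}(\Lambda,K_2)$ and $P=\begin{bmatrix}-T\\ I\end{bmatrix}$. Then $YP=0$, and

$$\|P\|_{\rm op}=\sqrt{1+\|T\|_{\rm op}^2}=\|Y_1^{-1}Y\|_{\rm op}\le\rho/\varsigma .$$

Moreover, $(\nabla\Phi)P=-YKP=Y_1(\Lambda T-TK_2)$, which has norm at least $\varsigma\Delta\|T\|$. This proves the first inequality.

The first $r$ columns of $Y_1^{-1}\nabla\Phi$ equal $Y_1^\top Y_1-\Lambda+TY_2^\top Y_1$. Hence

$$\|Y_1^\top Y_1-\Lambda\|\le\|\nabla\Phi\|/\varsigma+\rho^2\|T\|.$$

The remaining blocks of $Y^\top Y-K^*$ have total norm at most $2\rho\|Y_2\|\le2\rho^2\|T\|$. The second inequality now follows from

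$$4(\Phi-\Phi^*)=\|Y^\top Y-K^*\|^2-2\langle Y_2^\top Y_2,K_2\rangle\le\|Y^\top Y-K^*\|^2 .\qquad∎$$

## C Proof of Lemma 3

**Non-optimal equilibria.** At an equilibrium, $YK=MY$ and $M=YY^\top$. So the row space of $Y$ is $K$-invariant, and the nonzero eigenvalues of $M$ are the eigenvalues of $K$ on it. If this row space is the top-$r$ eigenspace, then $Y_2=0$ and $Y_1$ is invertible. In that case $Y_1^\top Y_1=\Lambda$, and the equilibrium is optimal.

Otherwise, there is a unit vector $e$ with $Ye=0$, $Ke=\lambda e$ and $\lambda\ge\lambda_r$. In addition, the row space either has dimension below $r$ or contains an eigenvector with eigenvalue at most $\lambda_{r+1}$. So $Mv=mv$ for some unit vector $v$ and some $m\le\lambda_{r+1}<\lambda$.

Since $Ye=0$, the perturbations $\delta Y=a\,ve^\top$, $\delta W=b\,v(Xe)^\top$, $\delta M=0$ form an invariant subspace of the linearization. On it,

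$$\tau_Y\dot a=\lambda b-ma,\qquad \tau_W\dot b=a-b .$$

For $\tau_W>0$, this system has negative determinant and hence a positive eigenvalue. For $\tau_W=0$, its eigenvalue is $(\lambda-m)/\tau_Y>0$.

**Optimal equilibria.** After a rotation of the outputs, $Y=[\Lambda^{1/2}\;0]$ and $M=\Lambda$. Define

$$p_{ij}(s)=\tau_Ys+\lambda_i-\frac{\lambda_j}{\tau_Ws+1}.$$

Consider the perturbation with $\delta W=\delta Y X^\top/(\tau_Ws+1)$ whose other nonzero entries are

$$\delta M_{1r}=\delta M_{r1}=1,\qquad \delta Y_{1r}=-\frac{\sqrt{\lambda_r}}{p_{1r}(s)},\qquad \delta Y_{r1}=-\frac{\sqrt{\lambda_1}}{p_{r1}(s)} .$$

It satisfies the linearized $Y$ and $W$ equations with exponent $s$. It satisfies the linearized $M$ equation exactly when

$$g(s):=\tau_Ms+1+\frac{\lambda_r}{p_{1r}(s)}+\frac{\lambda_1}{p_{r1}(s)}=0 .$$

We have $g(0)=0$ and $g'(0)=\tau_M-\tau_{\rm loc}>0$. On $[0,\infty)$, the function $p_{1r}$ is positive, while $p_{r1}$ increases from $\lambda_r-\lambda_1<0$ and vanishes at some $s_0>0$. Thus $g(s)\to-\infty$ as $s\uparrow s_0$, and $g$ has a root in $(0,s_0)$. ∎

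## D Proof of Theorem 1

**(a)** The function $\mathcal V$ is a polynomial in $z$. It equals $\Phi-\Phi^*$ plus a positive definite quadratic form in the vector field. Along a solution, Lemma 1 therefore gives $\|\nabla\mathcal V\|\le C'\|\dot z\|$ for some constant $C'$.

Together with $\dot{\mathcal V}\le-\kappa\|\dot z\|^2$, this verifies the hypotheses of Fact 1. So $z(t)$ converges, and its limit is an equilibrium. By Lemma 3 and Fact 2, the limit is optimal for almost every initial state.

If the limit is optimal, then $\sigma_{\min}(Y_1)^2\to\lambda_r>0$. For large $t$, Lemmas 1 and 2 give

$$c_1\|\dot z\|^2\le\mathcal V\le c_2\|\dot z\|^2$$

with $c_1,c_2>0$. Hence $\dot{\mathcal V}\le-(\kappa/c_2)\mathcal V$. It follows that $\|\dot z\|$ decays exponentially, and so does the distance to the limit.

**(b)** As $\lambda_r\to0$, Eq. (3) gives $\tau_{\rm loc}\to\tau_W+\tau_Y/\lambda_1<\tau_M$. For small $\lambda_r$, Lemma 3 then shows that all equilibria are unstable. Fact 2 completes the proof. ∎

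## E The Exact Threshold

Throughout this appendix, $\alpha=1/\theta$.

### E.1 Boundedness

Let $c=\lambda_1+1$ and $\mathcal B=\|Y\|^2+\theta\|M-cI\|^2$. Along Eq. (2),

$$\dot{\mathcal B}=2\langle Y,Y(K-cI)\rangle-2\langle M-cI,M\rangle\le-\min\{2,\alpha\}\,\mathcal B+rc^2 .$$

So for every $\theta>0$, solutions exist for all $t\ge0$. They are bounded uniformly in time and uniformly over bounded sets of initial states.

### E.2 Proof of Lemma 4

Since $\dot Y_1=Y_1\Lambda-MY_1$, we have $\frac d{dt}\det Y_1=\mathrm{tr}(\Lambda-M)\det Y_1$. Thus $Y_1$ stays invertible, and $Q$ and $R$ are smooth.

Write $\dot Q=Q\Omega$ with $\Omega$ skew-symmetric. Then

$$\dot R=RK-(N+\Omega)R,\qquad \dot N=N\Omega-\Omega N+\alpha(RR^\top-N). \tag{8}$$

The leading $r\times r$ blocks of $\dot R$, $RK$ and $R$ are upper triangular, and the last is invertible. So $N+\Omega$ is upper triangular, which forces

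$$\Omega_{ij}=N_{ij}\quad(i<j),\qquad \Omega_{ij}=-N_{ij}\quad(i>j).$$

In particular, Eq. (8) is autonomous, and $\dot R_{ii}=(\lambda_i-N_{ii})R_{ii}$. We also have $\langle N,N\Omega-\Omega N\rangle=0$ and

$$(N\Omega-\Omega N)_{ii}=2\sum_{j<i}N_{ij}^2-2\sum_{j>i}N_{ij}^2 .$$

These identities give

$$\begin{aligned}
\frac d{dt}\|R\|^2&=2\sum_{i,j}\lambda_jR_{ij}^2-2\langle N,RR^\top\rangle,\\
-\frac d{dt}\sum_{i\le r}\lambda_i\log R_{ii}^2&=2\langle\Lambda,N-\Lambda\rangle,\\
\frac d{dt}\theta\|N-\Lambda\|^2&=2\langle N-\Lambda,RR^\top-N\rangle+2\theta\sum_{i,j\le r}|\lambda_i-\lambda_j|N_{ij}^2 .
\end{aligned}$$

Adding them and using $\langle\Lambda,RR^\top\rangle=\sum_{i,j}\lambda_iR_{ij}^2$ yields Eq. (4). ∎

### E.3 Proof of Lemma 5

We use induction on $j$. The case $j=0$ is Eq. (2). Write $\equiv$ for equality up to terms $Y^{(l)}C$ with $l\le j$ and $C$ polynomial in $(Y,M)$.

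Eq. (5) at level $j$ gives $MY^{(j)}\equiv-Y^{(j+1)}$. Therefore

$$\dot MY^{(j)}=\alpha Y\big(Y^\top Y^{(j)}\big)-\alpha MY^{(j)}\equiv\alpha Y^{(j+1)} .$$

The time derivative of a polynomial in $(Y,M)$ is again such a polynomial. Differentiating Eq. (5) thus gives

$$Y^{(j+2)}\equiv Y^{(j+1)}(K-j\alpha I)-MY^{(j+1)}-\alpha Y^{(j+1)},$$

which is Eq. (5) at level $j+1$. ∎

### E.4 Proof of Theorem 2

**(d)** In the coordinates $(R,N)$, all optimal equilibria correspond to the single point $R=[\Lambda^{1/2}\;0]$, $N=\Lambda$. The linearization of Eq. (8) at this point is block diagonal.

Each $R_{ij}$ with $j>r$ has eigenvalue $\lambda_j-\lambda_i<0$. The pairs $(R_{ii},N_{ii})$, and $(R_{ij},N_{ij})$ for $i<j\le r$, have the respective blocks

$$\begin{pmatrix}0&-\sqrt{\lambda_i}\\2\alpha\sqrt{\lambda_i}&-\alpha\end{pmatrix},\qquad \begin{pmatrix}\lambda_j-\lambda_i&-2\sqrt{\lambda_j}\\ \alpha\sqrt{\lambda_j}&\lambda_i-\lambda_j-\alpha\end{pmatrix}.$$

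For $i\le j\le r$, the block has trace $-\alpha$ and determinant $\alpha(\lambda_i+\lambda_j)-(\lambda_i-\lambda_j)^2$. The ratio $(\lambda_i-\lambda_j)^2/(\lambda_i+\lambda_j)$ is largest at $(i,j)=(1,r)$. So all determinants are positive when $\tau_M<\tau_{\rm loc}$, and the point is exponentially stable. Since $\|\dot Q\|\le\|N-\Lambda\|$, the frame $Q$ also converges exponentially fast.

**(a)** By Eq. (4), $\dot{\mathcal U}\le0$. The sublevel sets of $\mathcal U$ are compact subsets of $\{R_{ii}>0\text{ for all }i\}$, so LaSalle's principle applies to Eq. (8).

On an invariant set where $\dot{\mathcal U}=0$, Assumptions 1 and 2 give $R_{ij}=0$ for all $i<j$. Also $N_{ii}=\lambda_i$ there. For $i<j\le r$, Eq. (8) then reads $0=\dot R_{ij}=-2N_{ij}R_{jj}$, so $N=\Lambda$. Finally, $\dot N=0$ gives $RR^\top=\Lambda$.

Thus $(R,N)$ converges to the point studied in (d). The hypothesis of (a) implies $\tau_M<\tau_{\rm loc}$, so $R$, $N$ and $Q$ all converge exponentially fast.

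**(b) and (c).** Let $\mu_{ij}=\lambda_i-j\alpha$. We select a set $\mathcal I$ of $r$ index pairs.

- For (b), take $\mathcal I=\{(1,0),\dots,(r-1,0),(1,1)\}$ and $r'=r-1$.
- For (c), take the pairs with the $r$ largest values of $\mu_{ij}$.

In both cases, $\mathcal I=\{(i,j):i\le r',\ 0\le j<k_i\}$ for positive integers $k_i$ that sum to $r$. Let $L\ge1$ be the largest $j$ occurring in $\mathcal I$, and let

$$\mathcal I'=\{(m,l):1\le m\le n,\ 0\le l<L\}\setminus\mathcal I .$$

The hypotheses give $\gamma:=\min_{\mathcal I}\mu-\max_{\mathcal I'}\mu>0$.

*Step 1: a reference state.* Split the coordinates of $\mathbb R^r$ into blocks of sizes $k_1,\dots,k_{r'}$. Set $M(0)=\mathrm{diag}(1,\dots,r)$. For $i\le r'$, let $y_i(0)$ be the indicator vector of block $i$. For $m>r'$, let $y_m(0)=0$.

Eq. (2) keeps $M$ block diagonal, keeps $y_i$ in block $i$, and keeps $y_m=0$. Project column $i$ of Eq. (5) onto block $i$. Induction on $j$ then shows that, at time zero,

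$$y_i^{(j)}\in(-M)^jy_i+\mathrm{span}\{M^ly_i:l<j\}.$$

By the Vandermonde determinant, the vectors $y_i^{(j)}(0)$ with $j<k_i$ form a basis of block $i$.

*Step 2: rescaling.* For $\epsilon\in(0,1]$, let $U$ and $U'$ have the columns $\epsilon^jy_i^{(j)}$ indexed by $\mathcal I$ and $\mathcal I'$, respectively. Let $D$ and $D'$ be the diagonal matrices of the corresponding $\mu_{ij}$. Every level below $L$ is fully contained in $\mathcal I\cup\mathcal I'$, so Lemma 5 gives

$$\frac d{dt}[U\;\,U']=[U\;\,U']\begin{pmatrix}D+E_{11}&E_{12}\\E_{21}&D'+E_{22}\end{pmatrix}-M[U\;\,U'].$$

Each nonzero entry of $E$ is $\epsilon^{j-l}$ times an entry of some $C_{lj}$ with $l<j$. In particular, the columns of $E$ at level $j=0$ vanish. By Appendix E.1, $\|E(t)\|\le C\epsilon$ for all $t\ge0$ and all initial states within distance one of the reference state. The constant $C$ does not depend on $\epsilon$.

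At the reference state, $U$ is invertible. Put $Z=U^{-1}U'$. A pair $(m,l)\in\mathcal I'$ has either $m>r'$, in which case its column is zero, or $l\ge k_m$. In the second case, its column is a combination of the columns $(m,j)\in\mathcal I$ with coefficients $O(\epsilon^{l-j})$. Hence $\|Z(0)\|=O(\epsilon)$.

Fix $\epsilon$ so that $4C\epsilon<\gamma$ and $\|Z(0)\|<1$. By continuity, $U(0)$ is invertible and $\|Z(0)\|<1$ on an open neighborhood of the reference state.

*Step 3: an invariant cone.* As long as $U$ is invertible,

$$\dot U=UA-MU,\qquad \dot Z=E_{12}+Z(D'+E_{22})-AZ,\qquad A:=D+E_{11}+ZE_{21}.$$

It follows that

$$\frac12\frac d{dt}\|Z\|^2\le-\gamma\|Z\|^2+C\epsilon\|Z\|(1+\|Z\|)^2 .$$

The right-hand side is negative when $\|Z\|=1$, so $\|Z\|<1$ persists. Then $A$ is bounded, and $\frac d{dt}\det U=\mathrm{tr}(A-M)\det U$ shows that $U$ never becomes singular.

For $m>r'$, let $\zeta_m$ be the column of $Z$ indexed by $(m,0)$. The matching column of $E$ is zero, so $\dot\zeta_m=(\lambda_mI-A)\zeta_m$. Therefore

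$$\frac12\frac d{dt}\|\zeta_m\|^2\le-(\gamma-2C\epsilon)\|\zeta_m\|^2\le-\frac\gamma2\|\zeta_m\|^2 .$$

Since $U$ is bounded, $y_m=U\zeta_m\to0$ exponentially fast. This proves (b) and (c).

The set $\{\det Y_1(0)=0\}$ is null, and every optimal equilibrium has $\|y_r\|^2=\lambda_r>0$. Thus (a) and (b) give the stated equivalence. ∎

## F Proof of Theorem 3

Measure time in units of $\tau_W$. Let $\alpha=\tau_W/\tau_M\in(0,1)$, $\beta=1-\alpha$ and $\mu=2-\alpha$. Let $w_j\in\mathbb R^2$ be the columns of $W$ in an eigenbasis of $XX^\top$, with $\lambda_j=0$ for $j>n$. The dynamics are

$$\dot w_j=(\lambda_jM^{-1}-I)w_j,\qquad \dot M=\alpha\Big(\sum_j\lambda_jM^{-1}w_jw_j^\top M^{-1}-M\Big).$$

Dividing $W$, $M$ and all $\lambda_j$ by $\lambda_1$, we may take $\lambda_1=1$. The hypothesis becomes $\lambda_2<g:=\beta/(1+\alpha)$.

**The periodic solution.** Write $M^{-1}w_1=\sqrt p\,O_\varphi e_1$, where $O_\varphi$ is the rotation by angle $\varphi$. Set

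$$N=O_\varphi^\top MO_\varphi=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad \hat w_j=O_\varphi^\top w_j .$$

By rotational symmetry, $(p,a,b,c,\hat w_2,\dots,\hat w_d)$ obeys an autonomous system. It suffices to find an exponentially stable equilibrium of this system at which $\dot\varphi\ne0$ and $\hat w_j=0$ for all $j\ge2$.

On the invariant set where $w_j=0$ for $j\ge2$, the vector $y=M^{-1}w_1$ satisfies $\dot y=(1-\alpha p)M^{-1}y-\beta y$. With $\nu=(1-\alpha p)/\det N$, we obtain $\dot\varphi=-\nu b$ and

$$\begin{aligned}
\dot p&=2p(\nu c-\beta), & \dot a&=\alpha(p-a)-2\nu b^2,\\
\dot b&=b\big(\nu(a-c)-\alpha\big), & \dot c&=-\alpha c+2\nu b^2 .
\end{aligned} \tag{9}$$

Let $\nu_0=\mu(1+\alpha)/2$, and consider the point

$$(p,a,b,c)=\nu_0^{-1}\big(\mu,\ 1,\ \sqrt{\alpha\beta/2},\ \beta\big).$$

There $1-\alpha p=g$ and $\det N=g/\nu_0>0$, so $\nu=\nu_0$ and $N\succ0$. All four right-hand sides of Eq. (9) vanish. The angular speed $\omega=\dot\varphi$ satisfies $\omega^2=\alpha\beta/2>0$. This gives a periodic solution on which $W$ and $Y$ have rank one.

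The $\hat w_j$ enter the other equations only quadratically. The linearization therefore splits into that of Eq. (9) and one block for each $j\ge2$.

**Stability within the invariant set.** Define

$$P=\nu_0\,\delta p,\quad S=\nu_0(\delta a+\delta c),\quad G=\nu_0\,\delta c,\quad B=2\,\delta b/b,\quad H=\delta\nu/\nu_0 .$$

An eigenvector with eigenvalue $s$ satisfies

$$\begin{aligned}
sP&=2\mu(G+\beta H), & (s+\alpha)S&=\alpha P,\\
sB&=2(S-2G+\alpha H), & (s+\alpha)G&=\alpha\beta(H+B).
\end{aligned} \tag{10}$$

Linearizing the definition of $\nu$ gives

$$\frac{\beta\mu}2H=-\alpha P-\beta S-\alpha G+\frac{\alpha\beta}2B .$$

Eliminating $P$ and $B$ with the two right-hand equations of (10), we find $\beta H=\frac12(s-\alpha)G-(s+1)S$. In particular, $S=G=0$ would force the whole eigenvector to vanish. The two left-hand equations become

$$\begin{aligned}
\big[s^2+\alpha(1+2\mu)s+2\alpha\mu\big]S&=\alpha\mu(s+\mu)G,\\
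\mu\big[s^2+\alpha s+2\alpha\mu\big]G&=-2\alpha(s+2)(s+2\alpha-1)S .
\end{aligned}$$

The determinant of this system must vanish. Expanding it gives

$$s^4+6\alpha s^3+\alpha(8+7\alpha)s^2+6\alpha^2(4-\alpha)s+4\alpha^2(2-\alpha)(1+\alpha)=0 .$$

The coefficients $a_1,\dots,a_4$ of $s^3,\dots,s^0$ are positive, and

$$a_1a_2a_3-a_3^2-a_1^2a_4=144\alpha^4(2+6\alpha-\alpha^2)>0 .$$

By the Routh–Hurwitz criterion, all roots have negative real part.

**Transverse stability.** For $j\ge2$, the block of $\hat w_j$ is

$$\lambda_jN^{-1}-I-\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

We have $\mathrm{tr}\,N=1+g$, $\det N=g/\nu_0$ and $1+\omega^2=\nu_0$. Since $\lambda_j\le\lambda_2<g<1$, this block has

$$\text{trace}=\frac{\mu\lambda_j}{g}-2<0,\qquad \text{determinant}=\frac{\nu_0}{g}(1-\lambda_j)(g-\lambda_j)>0 .$$

The equilibrium is therefore exponentially stable, and the periodic solution is orbitally asymptotically stable. ∎
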